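# A SHORT PROOF OF THE CONVERSE FOR SPARSE SAMPLE GOODNESS OF FIT TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider testing whether $n$ samples come from the uniform distribution on $m$ symbols or from a distribution at total-variation distance at least $\varepsilon$ from it, where $\varepsilon\in(0,1)$ is fixed, $n=o(m)$ and $m=o(n^2)$. Huang and Meyn found the optimal trade-off between the exponents of false alarm and missed detection on the scale $n^2/m$. Their converse combines a large deviation analysis of the number of coincidences with asymptotics for the likelihood ratio of a mixture.

This paper gives a short proof that needs neither. It compares both hypotheses with a uniform distribution on a smaller alphabet, using a birthday estimate and Chebyshev's inequality. One argument covers every $\varepsilon$ and the whole trade-off curve. At the endpoint where the false alarm exponent is zero, the probability of false alarm is assumed to stay bounded away from one; without a condition of this kind the statement is false there.

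***Index Terms*—** goodness of fit, uniformity testing, generalized error exponent, change of measure, birthday problem

## 1. INTRODUCTION

When the alphabet is much larger than the sample, evidence against uniformity comes from repeated symbols. Their number is of order $n^2/m$, and this is also the scale on which the best error probabilities decay. Huang and Meyn [1, 2] proved that on this scale no test improves on Paninski's coincidence-based test [3].

We give a new proof of their converse. It rests on a lower bound for the probability that a sample shows a prescribed pattern of repetitions. Apart from a boundedness condition, the bound depends on the distribution only through $\sum_j\mu_j^2$. It therefore serves for the null and for the alternative, and it does not distinguish $\varepsilon<1/2$ from $\varepsilon\ge1/2$. The proof uses no result of [1, 2].

### 1.1. Problem statement

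Let $Z_1,\dots,Z_n$ be i.i.d. with values in $[m]=\{1,\dots,m\}$. Fix $\varepsilon\in(0,1)$. The null hypothesis is that their distribution is the uniform distribution $\pi$. The alternative is that it belongs to
$$\Pi_m=\{\mu:\tfrac12\|\mu-\pi\|_1\ge\varepsilon\}.$$
A test $\phi$ is a sequence of maps $\phi_n:[m]^n\to\{0,1\}$, with the value $1$ standing for rejection of the null. Its error probabilities are
$$P_F(\phi_n)=\mathsf P_\pi\{\phi_n=1\},\qquad P_M(\phi_n)=\sup_{\mu\in\Pi_m}\mathsf P_\mu\{\phi_n=0\}.$$
All limits are taken as $n\to\infty$, with $m=m(n)$ satisfying
$$n/m\to0,\qquad r:=n^2/m\to\infty. \tag{1}$$
The generalized error exponents are
$$J_F(\phi)=-\limsup_{n\to\infty}r^{-1}\log P_F(\phi_n),\qquad J_M(\phi)=-\limsup_{n\to\infty}r^{-1}\log P_M(\phi_n).$$

### 1.2. Previous results

Put $\kappa=4\varepsilon^2$ if $\varepsilon<1/2$, and $\kappa=\varepsilon/(1-\varepsilon)$ otherwise. For $\tau\in[0,\kappa]$ define
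$$\begin{aligned}
f_1(\tau)&=\sup_{\theta\ge0}\{\theta\tau-\tfrac12(e^{2\theta}-1-2\theta)\},\\
f_2(\tau)&=\sup_{\theta\ge0}\{\theta(\kappa-\tau)-\tfrac12(e^{-2\theta}-1+2\theta)(1+\kappa)\}.
\end{aligned}$$
The following result is quoted only for context.

**Theorem 1.1** (Achievability, [2, Theorem 1]). *Assume (1) and let $\tau\in[0,\kappa]$. The test that rejects when the number of symbols seen exactly once is at least $\tau r$ below its null mean has $J_F=f_1(\tau)$ and $J_M=f_2(\tau)$.*

The matching converse is Theorem 2.1 of [1]. Its proof takes a rare event whose exact exponent is imported from the large deviation analysis behind Theorem 1.1. On that event it estimates the likelihood ratio of a mixture of alternatives by Stirling's formula. The argument is written out for $\varepsilon\ge1/2$ and $\tau>0$. The journal version [2, Theorem 2] follows the same plan and includes $\varepsilon<1/2$.

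Later lower bounds for small error probabilities [4, 5, 6] cover wider ranges of parameters, but they are tight only up to constant factors and so do not determine the exponents. Gupta and Price [7] study sharp constants as $\varepsilon\to0$.

Several ingredients below are borrowed. The two-valued alternative is that of [2], and averaging a test over relabelings is the standard counterpart of the mixtures in [1, 2, 3]. Patterns are used as in [8]. Changing measure to an intermediate law is the classical route to converses for error exponents [9], and it also appears in [6]. The recursion in the proof of Lemma 3.1 is in the style of the local lemma [10], and the second moment of the number of colliding pairs is familiar from [11]. What we add is the choice of the intermediate law, together with the pattern bound that makes the comparison immediate.

## 2. MAIN RESULT

**Theorem 2.1** (Converse of Huang and Meyn). *Assume (1), and let $\varepsilon\in(0,1)$ and $\tau\in[0,\kappa]$. Let $\phi$ be a test with*
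$$J_F(\phi)\ge f_1(\tau).$$
*If $\tau=0$, assume also that $\limsup_n P_F(\phi_n)<1$. Then*
$$J_M(\phi)\le f_2(\tau).$$

Two conditions here are not displayed in the statement in [1], and neither can simply be dropped.

(i) At $\tau=0$, the test $\phi\equiv1$ has $J_F=0=f_1(0)$ and $J_M=\infty$. In [1] this endpoint is referred to an earlier theorem, which assumes $P_F(\phi_n)\to0$. Our condition is weaker.

(ii) The condition $r\to\infty$ is part of Assumption 1 of [2]. If $r\to0$, the test that accepts exactly when $Z_1<Z_2$ has $P_F\to1/2$ and $P_M\le1/2$, so both of its exponents are infinite.

## 3. PROOF

The idea is as follows. We may assume that the test sees only which samples are equal to which. Feed it samples from the uniform distribution $\nu$ on about $m/t$ symbols, where $t\ge1$. Lemma 3.1 shows that the patterns typical of $\nu$ are not too unlikely under either hypothesis. For $t<1+\tau$, the constraint on false alarms then forces the test to accept most of them, and this produces missed detections.

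*Proof of Theorem 2.1.* Define
$$I(t,k)=\tfrac12\big(t\log(t/k)-t+k\big).$$
The concave functions defining $f_1$ and $f_2$ are maximized at $e^{2\theta}=1+\tau$ and $e^{2\theta}=(1+\kappa)/(1+\tau)$, respectively. Hence
$$f_1(\tau)=I(1+\tau,1),\qquad f_2(\tau)=I(1+\tau,1+\kappa).$$

**Reduction to patterns.** The *pattern* of $z\in[m]^n$ is the partition $\sigma$ of $\{1,\dots,n\}$ in which $i$ and $i'$ share a block exactly when $z_i=z_{i'}$. If $\sigma$ has $s$ blocks, its number of *repeats* is $c=c(\sigma)=n-s$. Write $\mathsf P_\mu(\sigma)$ for the probability that $n$ samples from $\mu$ have pattern $\sigma$.

Average the test over all permutations $\rho$ of $[m]$:
$$\psi_n(z)=\frac1{m!}\sum_\rho\phi_n(\rho(z_1),\dots,\rho(z_n))\in[0,1].$$
Two sequences with the same pattern differ by such a permutation, so $\psi_n$ is a function of the pattern. Since $\pi$ and $\Pi_m$ are invariant under permutations,
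$$\mathsf E_\pi[\psi_n]=P_F(\phi_n),\qquad \mathsf E_\mu[1-\psi_n]\le P_M(\phi_n)\quad\text{for all }\mu\in\Pi_m. \tag{2}$$

**The two hypotheses.** Call a sequence of distributions $\mu=\mu^{(n)}$ on $[m]$ *$k$-flat* if
$$\max_j\mu_j=O(1/m),\qquad m\sum_j\mu_j^2\to k.$$
The null $\pi$ is $1$-flat. For the alternative, let $a=\max\{\varepsilon,1/2\}$ and $h=\lceil am\rceil$, so that $h<m$ for large $m$. Set
$$\mu^*_j=\frac1m-\frac\varepsilon h\quad(j\le h),\qquad \mu^*_j=\frac1m+\frac{\varepsilon}{m-h}\quad(j>h).$$
This is a distribution because $h\ge\varepsilon m$, and its distance from $\pi$ is exactly $\varepsilon$. Moreover,
$$m\sum_j(\mu_j^*)^2=1+\varepsilon^2\Big(\frac mh+\frac m{m-h}\Big)\to1+\frac{\varepsilon^2}{a(1-a)}=1+\kappa.$$
Thus $\mu^*$ lies in $\Pi_m$ and is $(1+\kappa)$-flat.

**Change of measure.** Fix $t\ge1$, and let $\nu$ be uniform on $\{1,\dots,\ell\}$, where $\ell=\lfloor m/t\rfloor$. We use two lemmas, which are proved below.

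**Lemma 3.1.** *Assume (1). If $\mu$ is $k$-flat, then for large $n$ every pattern $\sigma$ satisfies*
$$\mathsf P_\mu(\sigma)\ge\Big(\frac{k+o(1)}m\Big)^{c(\sigma)}\exp\{-\tfrac12(k+o(1))r\},$$
*where the $o(1)$ terms do not depend on $\sigma$.*

**Lemma 3.2.** *Assume (1). Under $\nu$, the ratio $c/r$ converges to $t/2$ in probability.*

By Lemma 3.2 we can choose $\delta_n\to0$ so that the set
$$A_n=\{\sigma:|c(\sigma)/r-t/2|\le\delta_n\}$$
has $\mathsf P_\nu(A_n)\to1$. Uniformly on $A_n$ we have $c=O(r)=o(n)$, so the number of blocks is $s=(1-o(1))n$. Also $n\le\ell$ for large $n$. Using $1-x\le e^{-x}$, we obtain, uniformly on $A_n$,
$$\mathsf P_\nu(\sigma)=\ell^{-c}\prod_{i=0}^{s-1}\Big(1-\frac i\ell\Big)\le\Big(\frac{t+o(1)}m\Big)^{c}\exp\{-\tfrac12(t+o(1))r\}.$$
Compare this with Lemma 3.1 and substitute $c=(t/2+o(1))r$. For any $k$-flat $\mu$, uniformly on $A_n$,
$$\frac1r\log\frac{\mathsf P_\mu(\sigma)}{\mathsf P_\nu(\sigma)}\ge\frac t2\log\frac kt-\frac{k-t}2-o(1)=-I(t,k)-o(1).$$
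Summing over $A_n$ shows that any functions $g_n$ of the pattern with values in $[0,1]$ satisfy
$$\mathsf E_\mu[g_n]\ge\big(\mathsf E_\nu[g_n]-o(1)\big)\exp\{-r(I(t,k)+o(1))\}. \tag{3}$$

**Two applications of (3).** If $\tau>0$, take any $t\in[1,1+\tau)$. Apply (3) with $\mu=\pi$ and $g_n=\psi_n$. By (2),
$$\mathsf E_\nu[\psi_n]\le P_F(\phi_n)\exp\{r(I(t,1)+o(1))\}+o(1).$$
Since $I(\cdot,1)$ is strictly increasing on $[1,\infty)$, we have $J_F(\phi)\ge I(1+\tau,1)>I(t,1)$. As $r\to\infty$, it follows that $\mathsf E_\nu[\psi_n]\to0$.

If $\tau=0$, take $t=1$. Then $\nu=\pi$ and $\mathsf E_\nu[\psi_n]=P_F(\phi_n)$. In both cases,
$$\liminf_{n\to\infty}\mathsf E_\nu[1-\psi_n]>0.$$

Now apply (3) with $\mu=\mu^*$ and $g_n=1-\psi_n$. By (2), and because $r\to\infty$,
$$P_M(\phi_n)\ge\exp\{-r(I(t,1+\kappa)+o(1))\}.$$
Hence $J_M(\phi)\le I(t,1+\kappa)$. This is the claim when $\tau=0$. When $\tau>0$, let $t\uparrow1+\tau$. $\square$

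*Proof of Lemma 3.1.* Let $q=\sum_j\mu_j^2=(k+o(1))/m$ and $M=\max_j\mu_j$. By (1) and flatness, $nq\le nM\to0$ and $nM^2=o(1/m)$. Take $n$ so large that $nM<1/2$ and $q>nM^2$.

Let $b_i$ be the probability that $Z_1,\dots,Z_i$ are distinct, with $b_0=b_1=1$. For $1\le i<n$, exchangeability gives
$$b_i-b_{i+1}=i\,\mathsf P_\mu\{Z_1,\dots,Z_i\text{ distinct},\ Z_{i+1}=Z_i\}\le i\,q\,b_{i-1}.$$
The inequality holds because the event implies both "$Z_1,\dots,Z_{i-1}$ are distinct" and "$Z_i=Z_{i+1}$", and these are independent. Any $i-1$ symbols have mass at most $nM$, so $b_i\ge(1-nM)b_{i-1}$. Therefore $b_{i+1}\ge b_i\big(1-iq/(1-nM)\big)$, and since $nq\to0$,
$$b_n\ge\prod_{i=1}^{n-1}\Big(1-\frac{iq}{1-nM}\Big)=\exp\{-\tfrac12(k+o(1))r\}. \tag{4}$$

Given $\sigma$, first reveal the samples in its blocks of size one. They are distinct with probability at least $b_n$. Then reveal the other blocks one at a time. The samples in a block of size $N\ge2$ must share a value outside the set $F$ of symbols already seen, where $|F|\le n$. Let $Z$ have distribution $\mu$. By Jensen's inequality, the conditional probability of this event is
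$$\sum_{j\notin F}\mu_j^N=\mathsf E\big[(\mu_Z\,\mathbb I\{Z\notin F\})^{N-1}\big]\ge\Big(\sum_{j\notin F}\mu_j^2\Big)^{N-1}\ge(q-nM^2)^{N-1}.$$
The exponents $N-1$ add up to $c(\sigma)$, so
$$\mathsf P_\mu(\sigma)\ge b_n\,(q-nM^2)^{c(\sigma)}.$$
The lemma follows from (4) and $q-nM^2=(k+o(1))/m$. $\square$

*Proof of Lemma 3.2.* Let $X$ and $Y$ count the unordered pairs and triples of indices at which the samples are equal. A symbol seen $N\ge1$ times contributes $\binom N2-(N-1)=\binom{N-1}2\le\binom N3$ to $X-c$. Hence $0\le X-c\le Y$.

Under the uniform distribution $\nu$, the events $\{Z_i=Z_{i'}\}$, $i<i'$, are pairwise independent and have probability $1/\ell$. Thus
$$\mathsf E_\nu[X]=\binom n2\frac1\ell=\big(\tfrac t2+o(1)\big)r,\qquad \operatorname{Var}_\nu(X)\le\mathsf E_\nu[X]=o(r^2),\qquad \mathsf E_\nu[Y]\le\frac{n^3}{\ell^2}=o(r).$$
Chebyshev's inequality gives $X/r\to t/2$ in probability, and Markov's inequality gives $Y/r\to0$ in probability. $\square$

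## 4. CONCLUSION

Under (1), the converse of [1] follows from a single change of measure, applied once to each hypothesis. Together with Theorem 1.1, it recovers the optimality of the coincidence-based test. We close with two remarks on scope.

(i) Total variation enters only through the construction of $\mu^*$. The same proof applies to any permutation-invariant class of alternatives that contains a $k$-flat sequence, with $\kappa$ replaced by $k-1$. It also applies to randomized tests.

(ii) Both lemmas use $n=o(m)$. When $n$ is proportional to $m$, symbols seen three or more times are no longer negligible, and the argument makes no claim about that regime.
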